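# Sharp Error Bounds for Expectation Propagation in Attractive Ising Models at All Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation Propagation (EP) replaces an intractable partition function $Z$ by a Gaussian estimate $Z_{\rm EP}$. Opper, Paquet and Winther expanded the error $\log(Z/Z_{\rm EP})$ in cumulants and proposed its leading term as a test of accuracy, although the expansion may diverge. We determine this error, up to a constant factor, for every attractive Ising model in zero field. It is comparable to the value of an explicit convex program whose only input is the EP covariance matrix. The constant depends only on a bound for the total coupling at a spin. It is uniform over graphs and system sizes, and through phase transitions. Consequently the second order cumulant correction bounds the true error at every temperature, and has the correct order unless the matrix of squared EP correlations has a large eigenvalue. The same program bounds the error in the correlations of coupled spins. The proof uses no series expansion. It rests on the Lee–Yang theorem and on correlation inequalities.

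## 1 Introduction

Expectation Propagation (Minka, 2001) approximates a distribution by matching local moments. For Ising models its fixed points solve the adaptive Thouless–Anderson–Palmer (TAP) equations (Opper and Winther, 2001, 2005). In zero field it is an inhomogeneous version of the spherical model of Berlin and Kac (1952). The approximation is sometimes extremely accurate and sometimes poor, and one would like to tell these cases apart from its output alone.

Opper, Paquet and Winther (2013) wrote $Z=RZ_{\rm EP}$ and expanded $\log R$ in the cumulants that EP neglects. For an Ising model in zero field, with EP covariance $\Sigma$, their leading term is

$$
\mathcal S=\frac1{12}\sum_{i\ne j}\Sigma_{ij}^4 . \tag{1}
$$

They proved that the series for $R$ converges when the eigenvalues of $\Sigma$ lie in $(0,2)$. They also observed that low order corrections remain informative outside this range, and left that observation unexplained. The difficulty is greatest near a phase transition. There the true model may be ordered while its approximation is not, and their correlations at large distances need not be comparable.

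We show that for attractive couplings $\log R$ is always within a constant factor of

$$
\mathcal E(\Sigma)=\min_{d\in[0,\infty)^N}\Big\{\sum_i d_i^2+\sum_{i\ne j}\big(\Sigma_{ij}-\sqrt{d_id_j}\,\big)_+^4\Big\}. \tag{2}
$$

This is a convex program, and $d=0$ gives $12\,\mathcal S$. Thus the correction in Equation (1) needs only one modification: a rank-one plateau may first be subtracted from the correlations, at a quadratic price.

Earlier guarantees are of a different kind. Wainwright and Jordan (2006) bound $Z$ above by a log-determinant relaxation. For attractive models, Ruozzi (2012) shows that the Bethe approximation is a lower bound, and Saade, Krzakala and Zdeborová (2016) give spectral bounds at high temperature. Basak and Mukherjee (2017) and Jain, Koehler and Mossel (2018) bound the error of naive mean field from above. EP is known to be accurate in a large-data limit (Dehaene and Barthelmé, 2018), and the related replica-symmetric free energy is proved for orthogonally invariant couplings at high temperature (Fan and Wu, 2021). We know of no earlier result that gives the order of the EP error on arbitrary graphs or through a critical point.

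Our use of correlation inequalities to compare a spin system with a Gaussian one follows the tradition of Aizenman (1982) and Brydges, Fröhlich and Sokal (1983).

### 1.1 Overview

Sections 2 and 3 describe the model and its EP approximation. Section 4 states the results and develops the common tools. Sections 5 and 6 prove the upper and lower bounds, and Section 7 treats correlations. Section 8 evaluates the error in three families of models. The proofs of the cavity estimates are in the appendices.

## 2 Attractive Ising Models

Let $J$ be a symmetric $N\times N$ matrix with nonnegative entries and zero diagonal. The model is

$$
p(x)=\frac{2^{-N}}{Z}\,e^{\frac12x^TJx},\qquad x\in\{-1,1\}^N .
$$

We write $\langle\cdot\rangle_h$ and $\mathrm{Cov}_h$ for moments after a field term $h^Tx$ is added to the exponent, and omit $h$ when it is zero. The true correlation matrix is $G_{ij}=\langle x_ix_j\rangle$.

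A vector that appears in a matrix expression stands for the corresponding diagonal matrix. The order $\le$ is entrywise, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean norm. We use the following published results, which hold for every $J\ge0$.

**(F1)** (Griffiths, 1967.) For $h\ge0$, the moments $\langle x_i\rangle_h$ and $\langle x_ix_j\rangle_h$ are nonnegative and nondecreasing in each coupling.

**(F2)** (Lee and Yang, 1952; Newman, 1975.) The partition function does not vanish if each complex field $h_i$ is zero or has positive real part. For $X=a^Tx$ with $a\ge0$,

$$
\langle e^{sX}\rangle=\prod_n\big(1+s^2/\alpha_n^2\big),\qquad 0<\alpha_1\le\alpha_2\le\cdots .
$$

**(F3)** (Lebowitz, 1974; Ellis and Monroe, 1975.) For $h,h'\ge0$, we have $\mathrm{Cov}_{h+h'}(x_i,x_j)\le\mathrm{Cov}_{h-h'}(x_i,x_j)$. Appendix A recalls the proof. Letting $h'\to0$ gives the GHS inequality: third cumulants are nonpositive in a nonnegative field.

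**(F4)** (Ding, Song and Sun, 2023.) For every $h\in\mathbb R^N$, we have $\mathrm{Cov}_h(x_i,x_j)\le G_{ij}$.

**(F5)** (Shlosman, 1986; Camia, Jiang and Newman, 2023.) Let $u_{2n}$ be a zero-field joint cumulant of $2n$ spins, with repetitions allowed. Then $(-1)^{n-1}u_{2n}$ is nonnegative and nondecreasing in each coupling.

Call a positive definite matrix $S$ *admissible* if $S^{-1}=\Lambda-J$, with $\Lambda$ diagonal and $J$ as above. It is standard that such an $S$ has nonnegative entries, which do not increase when $\Lambda$ is increased.

## 3 Expectation Propagation

At its symmetric fixed point, EP replaces the constraint $x_i=\pm1$ by a factor $e^{-\Lambda_ix_i^2/2}$. The approximation is $\mathcal N(0,\Sigma)$ with $\Sigma^{-1}=\Lambda-J$, and moment matching requires $\Sigma_{ii}=1$. These are the stationarity conditions of

$$
F_J(\Lambda)=\tfrac12\operatorname{tr}(\Lambda-I)-\tfrac12\log\det(\Lambda-J).
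$$

This function is strictly convex and coercive on $\{\Lambda:\Lambda-J\succ0\}$. The symmetric fixed point therefore exists and is unique, and $\log Z_{\rm EP}=\min F_J$. Throughout, $R=Z/Z_{\rm EP}$ refers to this fixed point.

Let $\beta\ge1$ be any number such that

$$
\sum_jJ_{ij}\le\beta\quad\text{for all } i. \tag{3}
$$

Since $\Lambda_i=1+(J\Sigma)_{ii}$, we have $1\le\Lambda_i\le1+\beta$. In this normalization the mean-field transition occurs at total coupling one.

### 3.1 The Bivariate Case

For $N=2$, the EP correlation $\rho$ solves $J_{12}=\rho/(1-\rho^2)$. At weak coupling $\log R\sim\rho^4/6$ and $\mathcal E\sim2\rho^4$. As $J_{12}\to\infty$ we have $\log R\sim\frac12\log J_{12}$, while $\mathcal E\le2$. The constant in Theorem 1 below must therefore depend on $\beta$.

## 4 The Size of the Correction

From now on $C$ denotes a finite constant that depends only on $\beta$ and may change from line to line.

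**Theorem 1.** *Every attractive Ising model satisfying (3) has*

$$
C^{-1}\,\mathcal E(\Sigma)\ \le\ \log Z-\log Z_{\rm EP}\ \le\ C\,\mathcal E(\Sigma).
$$

**Theorem 2.** *Under the same assumption,*

$$
\sum_i\Big(\sum_jJ_{ij}\,|G_{ij}-\Sigma_{ij}|\Big)^2\le C\,\mathcal E(\Sigma).
$$

**Corollary 3.** *Let $\lambda_*$ be the largest eigenvalue of the matrix with off-diagonal entries $\Sigma_{ij}^2$ and zero diagonal. Then*

$$
\frac{\mathcal S}{C(1+\lambda_*)}\le\log R\le C\,\mathcal S .
$$

*Proof.* The upper bound follows from $\mathcal E\le12\mathcal S$. For the lower bound, take the optimal $d$ in (2) and put $r_{ij}=(\Sigma_{ij}-\sqrt{d_id_j})_+$. Then

$$
\Sigma_{ij}^4\le2\Sigma_{ij}^2(r_{ij}^2+d_id_j)\le\tfrac12\Sigma_{ij}^4+2r_{ij}^4+2\Sigma_{ij}^2d_id_j .
$$

Summing over $i\ne j$ gives $12\mathcal S\le4(1+\lambda_*)\mathcal E$. ∎

The proof of Theorem 1 has four steps.

1. We attach two numbers to each spin. One, $\eta_i$, measures how far its cavity field is from Gaussian. The other, $\delta_i$, is the error in EP's reaction term.
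2. When the off-diagonal entries of $\Sigma$ are multiplied by $z$, the derivative of $\log R$ in $\log z$ is exactly $\frac12(\|\eta\|^2-\|\delta\|^2)$.
3. We show that $\|\eta\|^2\le\gamma\|\delta\|^2+C\mathcal E$ for an absolute constant $\gamma<1$. Integrating gives the upper bound.
4. We show that $\mathcal E\le C(\|\eta\|^2+\|\delta\|^2)$, and find a nearby model in which the right side is at most $C\log R$. This gives the lower bound.

### 4.1 Cavity Fields

Remove spin $i$, and let $\phi_i(s)$ be the cumulant generating function of $X_i=\sum_jJ_{ij}x_j$ in the remaining model. By (F2), $\phi_i(s)=\sum_n\log(1+s^2/\alpha_{in}^2)$. Put $p_{in}=2/(1+\alpha_{in}^2)$, and define $v_i,\eta_i\ge0$ by

$$
v_i=\phi_i'(1)=\sum_np_{in},\qquad \eta_i^2=\phi_i'(1)-\phi_i''(1)=\sum_np_{in}^2 . \tag{4}
$$

For an isolated spin, $p_{in}$, $v_i$ and $\eta_i$ are zero. Conditioning on $x_i=1$ gives

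$$
(JG)_{ii}=v_i,\qquad (JGJ)_{ii}=v_i+v_i^2-\eta_i^2,\qquad \eta_i^2\le v_i . \tag{5}
$$

Define

$$
\tilde A=I+v-J,\qquad M=\tilde AG-I,\qquad T=M\tilde A=\tilde AG\tilde A-\tilde A .
$$

By (5), $M_{ii}=0$ and $T_{ii}=-\eta_i^2$. The next two lemmas are proved in Appendices A and B.

**Lemma 4.** *In every attractive model:*

*(a) $p_{i1}\le\gamma_0\eta_i$, where $\gamma_0=(324/325)^{1/2}$.*

*(b) For $h\ge0$, the means $m=\langle x\rangle_h$ satisfy $\operatorname{artanh}m_i+v_im_i\ge h_i+(Jm)_i$.*

*(c) For $i\ne j$, we have $0\le M_{ij}\le\eta_iG_{ij}$ and $G_{ij}^2\le2\eta_i$.*

Part (b) says that the true means are a supersolution of the TAP equations. Part (a) says that the first Lee–Yang zero cannot account for all of $\eta_i$. The strict inequality $\gamma_0<1$ is what allows the argument to pass through a phase transition.

**Lemma 5.** *Under (3), for $i\ne j$,*

$$
T_{ij}\ge\tfrac13G_{ij}^3-C(\eta_i\eta_j)^{3/2}.
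$$

### 4.2 Exact Derivatives of the Correction

We shall need Gaussians whose moments are not quite matched. Let $S$ be admissible, with $S^{-1}=\Lambda-J$. The quantities $Z,G,v,\eta$ then refer to the Ising model with this $J$. Define

$$
\mathcal R(S)=\log Z-F_J(\Lambda),\qquad \delta_i=1+v_i-\Lambda_i,\qquad \Delta(S)=\sum_i(S_{ii}-1)^2 .
$$

Thus $\mathcal R(\Sigma)=\log R$ and $\mathcal R(I)=0$. Since $x_i^2=1$,

$$
\mathcal R(S)=\log\Big(2^{-N}\sum_xe^{-\frac12x^TS^{-1}x}\Big)+\frac N2-\frac12\log\det S .
$$

Hence $d\mathcal R=\frac12\operatorname{tr}(Q\,dS)$, where $Q=S^{-1}GS^{-1}-S^{-1}$. Equation (5) gives

$$
(QS)_{ii}=-\delta_i,\qquad Q_{ii}=\delta_i^2-\delta_i-\eta_i^2 .
$$

We use the interpolation $\Sigma_z=(1-z)I+z\Sigma$ of Opper, Paquet and Winther (2013, Section 6), together with a rescaling:

$$
S(z,\varepsilon)=e^{\varepsilon}\,\Sigma_z\,e^{\varepsilon},\qquad 0\le z\le1,\quad \varepsilon\in[-\tfrac13,\tfrac13]^N .
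$$

Its diagonal entries $e^{2\varepsilon_i}$ lie in $[\frac12,2]$. The formulas for $Q$ give

$$
\frac{\partial\mathcal R}{\partial\varepsilon_i}=-\delta_i,\qquad
z\frac{\partial\mathcal R}{\partial z}=\frac12\sum_i\Big[e^{2\varepsilon_i}(\eta_i^2-\delta_i^2)+(e^{2\varepsilon_i}-1)\delta_i\Big]. \tag{6}
$$

To check admissibility, let $\Lambda,J$ belong to the original model and put $\bar z=1-z$. For $z<1$,

$$
\Sigma_z^{-1}=\bar z^{-1}\big[I-z\,(zI+\bar z\Lambda-\bar zJ)^{-1}\big].
$$

Its off-diagonal entries are nonpositive. Its diagonal entries are at most $\Lambda_i/(z+\bar z\Lambda_i)\le1+\beta$. Thus $S(z,\varepsilon)$ is admissible, and the diagonal of its inverse is at most $4\beta$.

If $\bar z\le1/(2\beta)$, the couplings of $\Sigma_z$ are bounded by the entries of $\sum_{n\ge1}\bar z^{\,n-1}J^n$. In that range the couplings of $S(z,\varepsilon)$ have row sums at most $4\beta$, and $|\delta_i|\le5\beta$.

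### 4.3 Screening

Adding precision to a Gaussian suppresses its long-range correlations. We quantify this as follows.

**Lemma 6.** *Let $S$ be admissible, let $\tau\ge0$, and put $P=(S^{-1}+\tau)^{-1}$. Then $0\le P\le S$ and $P\preceq S$. For a vector $0\le d\le\tau$, a matrix $H\ge0$ and a number $\theta>0$,*

$$
\sum_{i,j}P_{ij}(d_id_j)^{3/2}\le\|d\|^2, \tag{7}
$$

$$
\sum_{i\ne j}\tau_i\tau_jP_{ij}H_{ij}\le\theta\|\tau\|^2+\theta^{-2}\sum_{i\ne j}P_{ij}H_{ij}^3 . \tag{8}
$$

*Proof.* The comparisons with $S$ hold because $P^{-1}$ differs from $S^{-1}$ by a nonnegative diagonal. Since $P^{-1}\succeq d$, we have $d^{1/2}Pd^{1/2}\preceq I$. Testing this on the vector $d$ gives (7). Comparing $H_{ij}$ with $\theta\sqrt{\tau_i\tau_j}$ shows that

$$
\tau_i\tau_jH_{ij}\le\theta(\tau_i\tau_j)^{3/2}+\theta^{-2}H_{ij}^3 .
$$

Multiply by $P_{ij}$, sum, and use (7). ∎

## 5 The Upper Bound

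Let $\gamma=(1+\gamma_0)/2<1$. Equation (2) defines $\mathcal E(S)$ for any admissible $S$.

**Proposition 7.** *Let $S$ be admissible, with $S_{ii}\in[\frac12,2]$ and $\Lambda_i\le B:=4\beta$. Then*

$$
\|\eta\|^2\le\gamma\|\delta\|^2+C\big(\mathcal E(S)+\Delta(S)\big).
$$

*Proof.* Add $|S_{ii}-1|$ to the $i$th coordinate of a minimizer in (2), and call the result $d$. Then $\|d\|^2\le2\mathcal E(S)+2\Delta(S)$. Set

$$
\tau=|\delta|+\eta+d,\qquad P=(S^{-1}+\tau)^{-1}.
$$

*Step 1: the response to a strong field.* Fix a spin $i$ that is not isolated. Let $A'$ and $J'$ be $S^{-1}$ and $J$ with row and column $i$ removed, and let $\pi=(J_{ij})_{j\ne i}$. Define

$$
u=A'^{-1}\pi,\qquad a=(A'+\tau)^{-1}\pi .
$$

Then $0\le a\le u$. Block inversion and the resolvent identity give

$$
u_j=\frac{S_{ij}}{S_{ii}},\qquad a_j=\frac{P_{ij}}{P_{ii}}\le(B+\tau_i)P_{ij},\qquad
\pi^Ta=\Lambda_i-\frac1{S_{ii}}-b, \tag{9}
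$$

where $b=\sum_ja_j\tau_ju_j$. We claim that for every $s>0$,

$$
\frac{\phi_i'(s)}s\ge\pi^Ta-2Bs^2w,\qquad w=\sum_ja_ju_j^3 . \tag{10}
$$

Let $m$ be the vector of means in the model without spin $i$, in the field $s\pi$. Then $\phi_i'(s)=\pi^Tm$. By (F1), removing spin $i$ does not increase any $v_j$. Also $1+v_j\le\Lambda_j+\tau_j$. Lemma 4(b) therefore gives

$$
(A'+\tau)m\ge s\pi-\omega(m),\qquad \omega(t)=\operatorname{artanh}t-t .
$$

Let $\bar m=\min(m,sa)$ coordinatewise, and put $y=(A'+\tau)\bar m$. Since $A'$ has nonpositive off-diagonal entries:

- if $m_j>sa_j$, then $y_j\ge s\pi_j$;
- if $m_j\le sa_j$, then $y_j\ge s\pi_j-\omega(m_j)$;
- in either case, $y_j\ge-s(J'u)_j\ge s\pi_j-Bsu_j$.

When $s^2u_j^2\le\frac12$, use the first two bounds and the fact that $\omega(t)\le t^3$ for $0\le t\le2^{-1/2}$. Otherwise use the third. In all cases $y_j\ge s\pi_j-2Bs^3u_j^3$. Since $\pi^Tm\ge\pi^T\bar m=a^Ty$, this proves (10).

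*Step 2: comparison with the zeros.* Put $\kappa=(\gamma-\gamma_0)\eta_i$ and choose $s^2=1+2/\kappa$. By (4) and Lemma 4(a),

$$
v_i-\frac{\phi_i'(s)}s=\sum_n\frac{p_{in}^2}{p_{in}+\kappa}\ge\frac{\eta_i^2}{p_{i1}+\kappa}\ge\frac{\eta_i}\gamma .
$$

By (9) and (10), the left side is at most $|\delta_i|+2d_i+b+2Bs^2w$. Multiplying by $\gamma\eta_i$ gives

$$
\eta_i^2\le\gamma\eta_i|\delta_i|+2\eta_id_i+\eta_ib+C(1+\eta_i)w . \tag{11}
$$

We also have $\eta_i^2\le v_i\le B+\delta_i$. Suppose that $|\delta_i|\le4B$ and $d_i\le1$. Then $\tau_i\le C$. Using $\gamma\eta_i|\delta_i|\le\frac12\eta_i^2+\frac12\gamma^2\delta_i^2$ and (9) in (11), we obtain

$$
\eta_i^2\le\gamma^2\delta_i^2+C\Big(\tau_id_i+\sum_{j\ne i}\tau_i\tau_jP_{ij}S_{ij}+\sum_{j\ne i}P_{ij}S_{ij}^3\Big). \tag{12}
$$

If instead $|\delta_i|>4B$ or $d_i>1$, then $B+\delta_i\le\frac12\delta_i^2+Cd_i^2$, so (12) holds as well. It is trivial for isolated spins.

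*Step 3: summation.* Put $r_{ij}=(S_{ij}-\sqrt{d_id_j})_+$. Then $P_{ij}\le S_{ij}\le2\max(r_{ij},\sqrt{d_id_j})$, so (7) gives

$$
\sum_{i\ne j}P_{ij}S_{ij}^3\le16\sum_{i\ne j}r_{ij}^4+8\|d\|^2\le C\big(\mathcal E(S)+\Delta(S)\big).
$$

Sum (12) over $i$ and apply (8) with $H=S$. For $0<\theta<1$,

$$
\|\eta\|^2\le\gamma^2\|\delta\|^2+C\theta\|\tau\|^2+C\theta^{-2}\big(\mathcal E(S)+\Delta(S)\big).
$$

Finally, $\|\tau\|^2\le3(\|\delta\|^2+\|\eta\|^2+\|d\|^2)$ and $\gamma^2<\gamma$. A sufficiently small $\theta$ proves the proposition. ∎

### 5.1 Integrating the Derivative

Fix an absolute constant $\varepsilon_0\in(0,\frac13]$ with $e^{4\varepsilon_0}\gamma<1$, and let $\max_i|\varepsilon_i|\le\varepsilon_0$. Consider the path $S=S(z,z\varepsilon)$, which starts at $I$.

Its off-diagonal entries are at most $2z\Sigma_{ij}$. Using $2zd$ in (2) shows that $\mathcal E(S)\le16z^2\mathcal E(\Sigma)$. Also $\Delta(S)\le Cz^2\|\varepsilon\|^2$. By (6),

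$$
\begin{aligned}
2z\frac{d\mathcal R}{dz}&=\sum_i\Big[e^{2z\varepsilon_i}(\eta_i^2-\delta_i^2)+(e^{2z\varepsilon_i}-1-2z\varepsilon_i)\delta_i\Big]\\
&\le e^{2\varepsilon_0}\|\eta\|^2-e^{-2\varepsilon_0}\|\delta\|^2+Cz\|\varepsilon\|\,\|\delta\| .
\end{aligned}
$$

After Proposition 7 is inserted, the coefficient of $\|\delta\|^2$ is strictly negative. Completing the square bounds the right side by $Cz^2(\mathcal E(\Sigma)+\|\varepsilon\|^2)$. Integration gives

$$
\mathcal R(e^\varepsilon\Sigma e^\varepsilon)\le C\big(\mathcal E(\Sigma)+\|\varepsilon\|^2\big). \tag{13}
$$

At $\varepsilon=0$ this is the upper bound of Theorem 1.

## 6 The Lower Bound

### 6.1 The Sign of the Correction

We first need a qualitative bound. Its proof eliminates one variable at a time, as in the capacity method of Gurvits (2008).

**Lemma 8.** *Every attractive model has $\log Z\ge\min F_J$.*

*Proof.* We may allow $J$ to have a diagonal, since a diagonal adds half its trace to both sides. We induct on $N$, the case $N=0$ being trivial. Remove the diagonal, and let $J'$ and $\pi$ be as in Section 5 for $i=N$.

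By (F2), $\phi_N(s)$ is concave as a function of $s^2$. Hence $\phi_N(s)\le\phi_N(1)+\frac12v_N(s^2-1)$. With $\lambda=1+v_N$, it follows that

$$
e^{\phi_N(1)}\ge\int e^{\phi_N(s)-\lambda(s^2-1)/2}\frac{ds}{\sqrt{2\pi e}} .
$$

Multiply by $Z(J')$ and evaluate the Gaussian integral:

$$
Z(J)\ge\lambda^{-1/2}e^{(\lambda-1)/2}\,Z\big(J'+\pi\pi^T/\lambda\big).
$$

The new model is attractive. Let $\Lambda'$ be its optimal diagonal. By the induction hypothesis and the Schur complement formula, $\log Z(J)\ge F_J(\Lambda',\lambda)$. ∎

### 6.2 Nearly Gaussian Cavity Fields Force a Small $\mathcal E$

**Proposition 9.** *Let $S$ be admissible, with couplings whose row sums are at most $4\beta$. Then*

$$
\mathcal E(S)\le C\big(\|\eta\|^2+\|\delta\|^2+\Delta(S)\big).
$$

*Moreover, there is a vector $\tau\ge0$ such that $P=(S^{-1}+\tau)^{-1}$ satisfies*

$$
P\le G,\qquad 1-P_{ii}\le5\tau_i,\qquad \|\tau\|^2\le C\big(\|\eta\|^2+\|\delta\|^2\big). \tag{14}
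$$

*Proof.* Let $\tau^0=|\delta|+\eta$. By Brouwer's theorem on the box $\tau^0+[0,1]^N$, there is a solution of

$$
\tau=\tau^0+\ell,\qquad \ell_i=\min\Big\{1,\ \sum_{j\ne i}P_{ij}\tau_jG_{ij}\Big\},
$$

where $P$ depends on $\tau$ as in the statement. Put $\mu=\tau-\delta$. Then $0\le\mu\le2\tau$ and $P^{-1}=\tilde A+\mu$. The definitions of $M$ and $T$ give

$$
G-P=P(M+\mu G),\qquad TP=M-M\mu P . \tag{15}
$$

Since $M\ge0$, the first identity shows that $P\le G$. The diagonal of the second gives

$$
\sum_{j\ne i}T_{ij}P_{ij}\le\eta_i^2P_{ii}\le\eta_i^2 .
$$

Sum over $i$, then apply Lemma 5 (with $4\beta$ in place of $\beta$) and (7). This yields

$$
\sum_{i\ne j}P_{ij}G_{ij}^3\le C\|\eta\|^2 . \tag{16}
$$

Now (8), with $H=G$ and $\theta=\frac14$, gives

$$
\|\ell\|^2\le\sum_{i\ne j}\tau_i\tau_jP_{ij}G_{ij}\le\tfrac14\|\tau\|^2+C\|\eta\|^2 .
$$

Since $\|\tau\|^2\le2\|\tau^0\|^2+2\|\ell\|^2$, the last bound in (14) follows.

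The diagonal of the first identity in (15), together with Lemma 4(c), shows that

$$
1-P_{ii}\le2\tau_i+3\sum_{j\ne i}P_{ij}\tau_jG_{ij}.
$$

The left side is also at most one. Hence it is at most $2\tau_i+3\ell_i\le5\tau_i$, which completes (14).

Finally let $d_i=S_{ii}-P_{ii}$, so that $0\le d_i\le|S_{ii}-1|+5\tau_i$. As $S-P$ is positive semidefinite, $S_{ij}\le P_{ij}+\sqrt{d_id_j}$. Therefore

$$
\mathcal E(S)\le\|d\|^2+\sum_{i\ne j}P_{ij}^4 .
$$

Equations (14) and (16) bound both terms as required. ∎

### 6.3 Choosing a Nearby Model

The derivative in $z$ only controls the difference between $\|\eta\|^2$ and $\|\delta\|^2$. To control both, we minimize a penalized correction, in the spirit of Ekeland (1974).

We need one elementary estimate. Let $A$ be symmetric with absolute row sums at most $C$, and let $H$ be a correlation matrix. Expanding $e^{-\varepsilon_i-\varepsilon_j}$ to first order gives

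$$
\tfrac12\operatorname{tr}\big[(e^{-\varepsilon}Ae^{-\varepsilon}-A)H\big]+\sum_i\varepsilon_i
=\sum_i\varepsilon_i\big(1-(AH)_{ii}\big)+O(\|\varepsilon\|^2). \tag{17}
$$

Let $1-1/(2\beta)\le z\le1$, and write $S=S(z,\varepsilon)$ with couplings $\hat J$. For every feasible diagonal $\Lambda'$,

$$
F_{\hat J}(\Lambda')\ge\tfrac12\operatorname{tr}(\hat J\Sigma_z)+\tfrac12\log\det\Sigma_z ,
$$

because the difference is a Kullback–Leibler divergence between Gaussians. Combine this with Lemma 8, and use (17) with $A=\Sigma_z^{-1}$ and $H=\Sigma_z$. The linear term vanishes, so

$$
\mathcal R(S)\ge-\tfrac12\big(\operatorname{tr}(S^{-1}\Sigma_z)-N\big)-\sum_i\varepsilon_i\ge-C_1\|\varepsilon\|^2 \tag{18}
$$

for a constant $C_1=C_1(\beta)$.

Fix any $L>\log R\ge0$, and put $K=\max(C_1+1,8\beta)$. Over the above range of $z$ and over $\varepsilon\in[-\frac13,\frac13]^N$, minimize

$$
\mathcal R\big(S(z,\varepsilon)\big)+K\|\varepsilon\|^2+4\beta^2L(1-z)^2 .
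$$

The value at $(1,0)$ is less than $L$. By (18), a minimizer therefore has $\|\varepsilon\|^2\le L$ and $z>1-1/(2\beta)$.

The derivative in $\varepsilon_i$ is $2K\varepsilon_i-\delta_i$, and $|\delta_i|\le5\beta<2K/3$. So $\varepsilon$ is an interior point and $\delta=2K\varepsilon$. It follows that $\|\delta\|^2+\Delta(S)\le CL$.

Since $z$ may be decreased, minimality also gives $\partial\mathcal R/\partial z\le8\beta^2L(1-z)$. Equation (6) now shows that $\|\eta\|^2\le CL$. By Proposition 9, $\mathcal E(S)\le CL$.

For $i\ne j$ we have $\Sigma_{ij}\le4S_{ij}$. Hence $\mathcal E(\Sigma)\le4^4\mathcal E(S)\le CL$. Letting $L$ decrease to $\log R$ completes the proof of Theorem 1. ∎

## 7 The Error in the Correlations

We prove Theorem 2. Here $G$, $\eta$ and $\delta$ belong to the original model, so $|\delta_i|\le\beta$. Jensen's inequality under $p$, followed by (17) with $A=\Sigma^{-1}$ and $H=G$, gives

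$$
\mathcal R(e^\varepsilon\Sigma e^\varepsilon)\ge\log R-\varepsilon^T\delta-C\|\varepsilon\|^2 .
$$

Take $\varepsilon=-c\delta$ with $c=c(\beta)>0$ small, and compare with (13). This gives $\|\delta\|^2\le C\mathcal E(\Sigma)$. Proposition 7 gives the same bound for $\|\eta\|^2$.

Apply (14) with $S=\Sigma$. The resulting $P$ lies below both $G$ and $\Sigma$, and $\|\tau\|^2\le C\mathcal E(\Sigma)$. Since $(JP)_{ii}=(\Lambda_i+\tau_i)P_{ii}-1$, we have

$$
\big(J(\Sigma-P)\big)_{ii}\le\Lambda_i(1-P_{ii})\le C\tau_i .
$$

Also $(J(G-\Sigma))_{ii}=\delta_i$. Thus

$$
\sum_jJ_{ij}|G_{ij}-\Sigma_{ij}|\le\big(J(G-P)\big)_{ii}+\big(J(\Sigma-P)\big)_{ii}\le|\delta_i|+C\tau_i .
$$

Squaring and summing proves the theorem. ∎

## 8 Ising Model Results

In these examples $J$ is $b/D$ times the adjacency matrix of a $D$-regular graph. The symbol $\asymp$ means equality up to constant factors.

### 8.1 Arbitrary Regular Graphs

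Fix $0<b<1$. Since $\Lambda\ge1$, we have $\Sigma\le\sum_{k\ge0}J^k$. The off-diagonal entries of $\Sigma$ are therefore $O(1/D)$, and its row sums are bounded. On an edge, $\Sigma_{ij}\ge J_{ij}/\Lambda_j\ge b/(2D)$. Corollary 3 gives

$$
\log R\asymp N/D^3 .
$$

Along any sequence of regular graphs, $Z_{\rm EP}/Z\to1$ if and only if $D/N^{1/3}\to\infty$.

### 8.2 The Complete Graph

All off-diagonal entries of $\Sigma$ equal the solution $\rho\in(0,1)$ of

$$
\frac{\rho}{(1-\rho)(1+(N-1)\rho)}=\frac b{N-1}.
$$

By symmetry and convexity, $d$ in (2) may be taken constant. Hence $\mathcal E\asymp\min(N^2\rho^4,N\rho^2)$. For fixed $b$ and $N\to\infty$, the orders are as follows.

| | $\rho$ | $\mathcal S$ | $\mathcal E$ and $\log R$ |
|---|---|---|---|
| $b<1$ | $N^{-1}$ | $N^{-2}$ | $N^{-2}$ |
| $b=1$ | $N^{-1/2}$ | $1$ | $1$ |
| $b>1$ | $1$ | $N^2$ | $N$ |

The second order correction has the right size at the critical point. In the ordered phase it is too large by a factor of order $N$, and subtracting the plateau restores the right order.

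### 8.3 Hypercubic Lattices

Consider tori in $\mathbb Z^n$, with $n\ge5$ and $D=2n$. Let $g(y)$ be the expected number of visits of simple random walk to $y$. Standard estimates (Madras and Slade, 1993, Appendix A) show that $\max_{y\ne0}g(y)$ and $\sum_{y\ne0}g(y)^2$ are $O(1/n)$.

For $b<g(0)$, the EP parameter $\Lambda$ tends to a limit larger than $b$ as the torus grows. The covariance then decays exponentially, and its limit is at most $g$. Corollary 3 gives, with absolute constants,

$$
\lim_{N\to\infty}\frac{\log Z-\log Z_{\rm EP}}N\asymp n^{-3},\qquad \tfrac12\le b\le g(0).
$$

The endpoint is included by continuity. This interval contains the true critical point, by the infrared bound of Fröhlich, Simon and Spencer (1976). On all of it, the Ising and spherical free energies per site differ by exactly the order $n^{-3}$.

## 9 Future Directions

The constants obtained here are large, partly because $\gamma_0$ is close to one. The theorems identify the order of the error, but useful numerical error bars would need a sharper form of Lemma 4(a).

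We have treated zero field and the symmetric fixed point. A magnetized fixed point raises a further difficulty, since it may describe one phase well and miss another entirely. Couplings of mixed sign are also outside our argument.

It would be interesting to know whether Equation (2), weighted by the site cumulants, governs attractive models with continuous variables. The Gaussian process in a box of Opper, Paquet and Winther (2013) is a natural first case.

## Appendix A. One-Spin Cavity Estimates

### A.1 The Inequality (F3)

Following Ellis and Monroe (1975), take independent copies $x^1,x^2$ in the field $h+h'$ and $x^3,x^4$ in the field $h-h'$. Make the orthogonal change of variables

$$
\begin{aligned}
2y^1&=x^1+x^2+x^3+x^4, & 2y^2&=x^1+x^2-x^3-x^4,\\
2y^3&=x^1-x^2+x^3-x^4, & 2y^4&=-x^1+x^2+x^3-x^4 .
\end{aligned}
$$

The exponent becomes $\frac12\sum_k(y^k)^TJy^k+2h^Ty^1+2h'^Ty^2$, which has nonnegative coefficients.

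At one site, the sixteen values of $y$ are the eight vectors $\pm2e_k$ and the eight sign vectors with product one. Every monomial has a nonnegative sum over these values. Expanding the exponential therefore gives $\mathbb E[y_i^3y_j^4]\ge0$. This expectation equals $\frac12(\mathrm{Cov}_{h-h'}-\mathrm{Cov}_{h+h'})(x_i,x_j)$.

### A.2 Proof of Lemma 4

**(a)** Drop the index $i$. The GHS inequality says that for $s>0$,

$$
0\ge\frac{\phi'''(s)}{4s}=\sum_n\frac{s^2-3\alpha_n^2}{(s^2+\alpha_n^2)^3}.
$$

At $s^2=5\alpha_1^2$, the first term equals $1/(108\alpha_1^4)$, and the $n$th term is at least $-3/\alpha_n^4$. Hence $\sum_{n\ge2}\alpha_n^{-4}\ge\alpha_1^{-4}/324$. Since $p_n/p_1\ge\alpha_1^2/\alpha_n^2$, it follows that $\eta^2\ge(325/324)\,p_1^2$.

**(b)** Let $\psi(s)$ be the cumulant generating function of $X_i$ in the model without spin $i$, in the field $h$. Write $\psi_{\rm e}$ and $\psi_{\rm o}$ for its even and odd parts. Conditioning on $x_i$ gives

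$$
\operatorname{artanh}m_i=h_i+\psi_{\rm o}(1),\qquad (Jm)_i=\psi_{\rm o}'(1)+m_i\psi_{\rm e}'(1).
$$

By (F3), $\psi''(s)\le\psi''(-s)$ for $s\ge0$. So $\psi_{\rm o}$ is concave there, and $\psi_{\rm o}'(1)\le\psi_{\rm o}(1)$.

With $\pi=(J_{ij})_{j\ne i}$, we have $2\psi_{\rm e}'(1)=\langle X_i\rangle_{h+\pi}-\langle X_i\rangle_{h-\pi}$ in the cavity model. By (F3) this is nonincreasing in each $h_j$. Thus $\psi_{\rm e}'(1)$ is at most its value $v_i$ at $h=0$. Since $m_i\ge0$, the claim follows.

**(c)** Let $m(s)$ be the mean of $x_j$ in the model without spin $i$, in the field $s\pi$. Then $G_{ij}=m(1)$ and $(JG)_{ij}=m'(1)+v_im(1)$. Hence $M_{ij}=m(1)-m'(1)$.

By (F2), $\cosh t+m(s)\sinh t\ne0$ whenever $s$ and $t$ have positive real parts. The values of $-\coth t$ cover the open left half-plane except for $-1$. By continuity, $\operatorname{Re}m(s)\ge0$ when $\operatorname{Re}s>0$.

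The function $m$ is odd, meromorphic, and real and bounded on the real axis. Its Herglotz representation is therefore

$$
m(s)=\sum_n\frac{c_ns}{s^2+\alpha_{in}^2},\qquad c_n\ge0 .
$$

It follows that

$$
M_{ij}=\sum_n\frac{p_{in}c_n}{1+\alpha_{in}^2}\in[0,\ p_{i1}G_{ij}].
$$

At $s^2=1+\alpha_{i1}^2$, the representation gives $1\ge m(s)\ge sG_{ij}/2$. Thus $G_{ij}^2\le2p_{i1}$. Both claims now follow from $p_{i1}\le\eta_i$. ∎

## Appendix B. The Two-Spin Cavity Estimate

We prove Lemma 5. If either spin is isolated, all terms vanish. Let $\eta_*\le1/64$ be a small absolute constant, to be fixed at the end.

Suppose first that $\eta_j\ge\eta_*$. Lemma 4(c) gives

$$
T_{ij}\ge-\sum_kM_{ik}J_{kj}\ge-\sqrt2\,\beta\eta_i^{3/2},\qquad G_{ij}^3\le(2\eta_i)^{3/2},
$$

and the claim follows. Since $T$ is symmetric, we may now assume that $0<\eta_i,\eta_j<\eta_*$.

### B.1 Bounds on Mixed Cumulants

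Remove both spins. In the remaining model let

$$
X=\sum_{k\ne i,j}J_{ik}x_k,\qquad Y=\sum_{k\ne i,j}J_{jk}x_k ,
$$

and define

$$
W(s,t)=J_{ij}st+\log\langle e^{sX+tY}\rangle=\sum_{a,b}w_{ab}s^at^b .
$$

Only terms of even total degree occur. We claim that

$$
|w_{ab}|\le r_1^{-a}r_2^{-b}\quad\text{for } a+b\ge4,\qquad r_1=\frac1{4\sqrt{\eta_i}},\quad r_2=\frac1{4\sqrt{\eta_j}} . \tag{19}
$$

Let $U$ be minus the joint fourth cumulant, and write $U(V)=U(V,V,V,V)$. By (F5), removing spin $j$ does not increase $U(X_i)$. Since $p_{i1}\le1$, we have $\alpha_{i1}\ge1$, and therefore

$$
U(X)\le12\sum_n\alpha_{in}^{-4}\le12\eta_i^2 .
$$

The same argument applies to $Y$. So $X'=r_1X$ and $Y'=r_2Y$ satisfy $U(X'),U(Y')\le3/64$.

By (F4), $\mathrm{Cov}_h(x_k,x_l)$ has a maximum at $h=0$. Differentiating twice shows that $U(x_k,x_l,V,V)\ge0$ for every real linear form $V$. Take $V=X'-Y'$, and let $U_n$ be the value of $U$ on $4-n$ copies of $X'$ and $n$ copies of $Y'$. We find that $U_0,\dots,U_4$ is a convex sequence. Hence

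$$
U(X'+Y')\le16\max(U_0,U_4)\le\tfrac34 .
$$

The zeros that (F2) associates with $X'+Y'$ thus satisfy $\sum_n\alpha_n^{-4}\le1/16$. By (F5), the coefficients $w_{ab}$ of a given total degree have a common sign. Consequently

$$
\sum_{a+b\ge4}|w_{ab}|\,r_1^ar_2^b=\sum_{k\ge2}\frac1k\sum_n\alpha_n^{-2k}\le1,
$$

which proves (19).

### B.2 Evaluation of $T_{ij}$

Write $W=W_{\rm e}+f$, where $W_{\rm e}$ is even in each variable and $f$ is odd in each variable. Put $g=\tanh f$ and $\Phi=W_{\rm e}+\log\cosh f$. The even and odd parts of $e^W$ are $e^\Phi$ and $ge^\Phi$.

All functions and derivatives below are evaluated at $(1,1)$. Summing over $x_i,x_j=\pm1$ gives

$$
G_{ij}=g,\qquad v_i=\Phi_s,\qquad v_j=\Phi_t,
$$

$$
(JG)_{ij}=e^{-\Phi}(ge^\Phi)_s,\qquad (GJ)_{ij}=e^{-\Phi}(ge^\Phi)_t,\qquad (JGJ)_{ij}+J_{ij}=e^{-\Phi}(ge^\Phi)_{st}.
$$

Substituting into $T=\tilde AG\tilde A-\tilde A$ yields

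$$
\begin{aligned}
T_{ij}&=g-g_s-g_t+g_{st}+g\,\Phi_{st}\\
&=(f-f_s-f_t+f_{st})+(g-f)+g^2(f_s+f_t)-g(1-g^2)f_sf_t+g\,(W_{\rm e})_{st}.
\end{aligned}
$$

Let $\zeta=\sqrt{\eta_i\eta_j}$. Since $r_1,r_2\ge2$, the bounds (19) give, with absolute constants,

$$
f-f_s-f_t+f_{st}=\sum_{a,b\ \rm odd}(a-1)(b-1)w_{ab}=O(\zeta^3),
$$

$$
f_s=f+O(\zeta),\qquad f_t=f+O(\zeta),\qquad (W_{\rm e})_{st}=O(\zeta^2).
$$

By Lemma 4(c), $g^2\le2\eta_*$, and so $f=g+g^3/3+O(g^5)$. Therefore

$$
T_{ij}=\tfrac23g^3+O\big(g^5+g^2\zeta+g\zeta^2+\zeta^3\big).
$$

Choose $\eta_*$ so that the $g^5$ error is at most $g^3/6$. By Young's inequality, the other errors are at most $g^3/6+C\zeta^3$. This proves Lemma 5. ∎
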